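# Gradient Descent for the Functional Maximal Correlation Algorithm: Leading Eigenfunctions in Polynomial Time from a Random Start

Claude

*Autonomous unpublished manuscript*

## Abstract

The Functional Maximal Correlation Algorithm (FMCA) of Hu and Príncipe learns the dependence between two random processes by minimizing a log-determinant cost. Its main theorem identifies stationary points with solutions of two Wiener equations. It does not say whether training reaches such a point, and the equations also hold at non-leading eigenfunctions. We prove that gradient descent on the regularized cost, started from Gaussian weights and applied to one output at a time, reaches the leading eigenfunctions in polynomially many steps. The step size is constant, no noise is injected, the features may be arbitrarily correlated, and the running time involves no eigengap. The result covers linear models and analytic networks in the lazy regime. The proof shows that every slow trajectory depends exponentially strongly on its starting point, and that very few trajectories of any analytic gradient descent do so. It also gives a polynomial bound from a random start for preconditioned steepest descent on a generalized Rayleigh quotient.

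## 1. Introduction

When does training recover the dominant modes of dependence between two random processes (r.p.)? Hu and Príncipe (2022) describe these modes as eigenfunctions of a cross density ratio (CDR). They learn them with FMCA, whose cost is built from the autocorrelation and cross-correlation functions (ACFs and CCFs) of two models. Their main theorem states that, for universal models, the gradient vanishes exactly at bidirectional Wiener solutions, and that these give the leading eigenfunctions. The last inference fails in general (Example 1), and the authors leave the nonconvex optimization open. The closest later and earlier results fall into three groups.

**Landscape results.** Chapman et al. (2023) exclude spurious local minima for a least-squares cost for canonical correlations. Ramos et al. (2026) exclude nondegenerate ones in function space, and give a rate of convergence to stationarity. Random initialization avoids strict saddles almost surely (Lee et al., 2016). These facts give no time bound, because a chain of saddles can delay gradient descent exponentially (Du et al., 2017).

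**Modified algorithms.** Polynomial bounds are known when noise is injected (Jin et al., 2017; Li and Jordan, 2021). They are also known when an inner solver inverts the feature covariances (Ge et al., 2016; Allen-Zhu and Li, 2017). The eigenproblem is therefore tractable, and our question is whether ordinary gradient training solves it.

**Plain gradient descent.** With whitened features, descent on a Rayleigh quotient behaves like a power method. With general features it is a preconditioned eigensolver. The known rates then require a start that has already passed every saddle level (Knyazev and Neymeyr, 2003), or that satisfies an angle condition (Alimisis et al., 2024).

This paper removes the condition on the start. Theorem 7 shows that polynomially many gradient steps produce approximate Wiener solutions that correspond to the *leading* eigenfunctions. To our knowledge, no such bound was known even for one output and a linear model. Section 2 defines the procedure, Section 3 proves the result, and Section 4 gives applications. Table 1 summarizes the comparison.

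*Table 1: Guarantees for learning the leading modes.*

| Result | Start | Additional device | Time to the optimum |
|---|---|---|---|
| Hu and Príncipe | Stationarity assumed | None | No bound |
| Ramos et al. | Nondegenerate iterates | Functional Newton steps | No bound |
| Ge et al.; Allen-Zhu and Li | Random | Inner linear solver | Polynomial |
| Jin et al.; Li and Jordan | Arbitrary | Injected noise | Polynomial for strict saddles |
| Knyazev and Neymeyr; Alimisis et al. | Warm | None | Linear rate |
| **Theorems 6 and 7** | **Random** | **Outputs trained in turn** | **Polynomial, no eigengap** |

## 2. Measuring and Learning the Leading Modes

### 2.1 Wiener solutions and the spectral deficit

Let $\mathbf x,\mathbf u$ be two r.p., and let $(\mathcal Tg)(x)=\mathbb E[g(\mathbf u)\mid \mathbf x=x]$ act between their $L^2$ spaces. We assume only that $\mathcal T$ is compact. When densities exist, the CDR is the kernel of $\mathcal T\mathcal T^*$. Write $\lambda_1\ge\lambda_2\ge\cdots$ for its eigenvalues, and take orthonormal eigenfunctions with $\mathcal T\psi_i=\sqrt{\lambda_i}\,\phi_i$. Fix $K$ with $\lambda_K>0$.

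For functions $\mathbf f,\mathbf g$ with $K$ components each, let $\Pi_f,\Pi_g$ be the orthogonal projections onto the spans of their components. Their canonical correlations $s_1\ge\dots\ge s_K$ are the singular values of $\Pi_f\mathcal T\Pi_g$, so $s_i^2\le\lambda_i$. Define the *deficit*
$$\Delta(\mathbf f,\mathbf g)=\sum_{i=1}^K(\lambda_i-s_i^2).$$
The two Wiener equations say that $(I-\Pi_f)\mathcal T\Pi_g=0$ and $(I-\Pi_g)\mathcal T^*\Pi_f=0$.

**Example 1.** Let $\mathbf x,\mathbf u$ be standard Gaussians with correlation $1/2$. The Hermite polynomials satisfy $\mathcal TH_j=2^{-j}H_j$. Any $K$ nonconstant Hermite polynomials, used on both sides, solve the Wiener equations and give a stationary point of the FMCA cost. Their correlations can be arbitrarily small. Thus stationarity does not identify the leading eigenfunctions.

A small deficit gives both desired conclusions.

**Lemma 1.** (The deficit controls Wiener residuals and eigenfunctions) *We have*
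$$\|(I-\Pi_g)\mathcal T^*\Pi_f\|_{\rm HS}^2+(\lambda_K-\lambda_{K+1})\sum_{i\le K}\|\phi_i-\Pi_f\phi_i\|^2\le\Delta ,$$
*and likewise with the two r.p. exchanged.*

*Proof.* Put $p_i=\|\Pi_f\phi_i\|^2\in[0,1]$. Since $\sum_ip_i\le K$,
$$\|\mathcal T^*\Pi_f\|_{\rm HS}^2=\sum_i\lambda_ip_i\le\sum_{i\le K}\lambda_i-(\lambda_K-\lambda_{K+1})\sum_{i\le K}(1-p_i).$$
The left side equals $\sum_is_i^2+\|(I-\Pi_g)\mathcal T^*\Pi_f\|_{\rm HS}^2$. ∎

### 2.2 Learning framework with finite models

Let $a(\mathbf x)\in\mathbb R^d$ and $b(\mathbf u)\in\mathbb R^{d'}$ be features, with ACFs $R_a=\mathbb E[aa^\top]$, $R_b=\mathbb E[bb^\top]$ and CCF $P_{ab}=\mathbb E[ab^\top]$. The ACFs may be singular. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator or $L^2$ norms.

**Definition 1.** (Quantitative universality) Let $U\ge1$ and $0<\zeta<1$. The features are *$(U,\zeta)$-universal* if $\|R_a\|,\|R_b\|\le U$ and some matrices $W_*,V_*$ of norm at most $U$ satisfy
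$$\mathbb E|W_*^\top a-(\phi_i)_{i\le K}|^2\le\zeta^2,\qquad \mathbb E|V_*^\top b-(\psi_i)_{i\le K}|^2\le\zeta^2 .$$

This forces $K\le\min(d,d')$. Feature sequences with dense spans meet the definition for every $\zeta$, with suitable $d,d',U$.

**Definition 2.** (Nearly linear models) A real scalar model $f_\theta$, $\theta\in\mathbb R^d$, is *$T$-linear* if $\theta\mapsto f_\theta-\theta^\top a$ extends to a holomorphic $L^2$-valued map on $\{\theta\in\mathbb C^d:|\theta|<T\}$, with norm at most $T^{-3}$.

A linear model is $T$-linear for every $T$. Networks are treated in Section 4.1.

For $\Theta=[\theta_1,\dots,\theta_k]$, put $\mathbf f=(f_{\theta_1},\dots,f_{\theta_k})^\top$. With the ridge parameter $\alpha=\zeta/U^2$, define
$$R_F=\mathbb E[\mathbf f\mathbf f^\top]+\alpha\Theta^\top\Theta,\qquad R_G=R_b+\alpha I,\qquad P=\mathbb E[\mathbf fb^\top],$$
$$r(\Theta)=\log\det(R_F-PR_G^{-1}P^\top)-\log\det R_F. \tag{1}$$
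This is the FMCA cost in Schur complement form, with the features $b$ as reference outputs. Equivalently, a linear reference model is kept at its regularized Wiener solution $\mathbf g=PR_G^{-1}b$. We add $\alpha\Theta^\top\Theta$ to the primary ACF where Hu and Príncipe add a multiple of $I$.

**Definition 3.** (Sequential FMCA) Given an integer $T$, set $\eta=T^{-2}$ and $n=T^3$. For $k=1,\dots,K$:

1. Draw a standard Gaussian vector in $\mathcal H_k=\{\theta_1,\dots,\theta_{k-1}\}^\perp$.
2. From it, take $n$ gradient steps of size $\eta$ on the function $w\mapsto r([\theta_1,\dots,\theta_{k-1},w])$ on $\mathcal H_k$.
3. Call the last iterate $\theta_k$.

Return $\mathbf f$ and $\mathbf g=PR_G^{-1}b$.

For a linear model the full gradient already lies in $\mathcal H_k$, so the steps need no projection.

## 3. Gradient Descent Learns the Leading Eigenfunctions

The argument has four parts.

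1. **Lemma 2:** Training one output minimizes a quotient of quadratic forms, and the errors of successive outputs add.
2. **Lemmas 3 and 4:** A trajectory that is still suboptimal at time $T=n\eta$ has sensitivity exponential in $T$.
3. **Lemma 5:** For any analytic cost, sensitivity much above $\exp(T^{3/4})$ occurs only on a tiny set of starts.
4. **Theorems 6 and 7:** Comparing these rates gives convergence for one output, and then for $K$ outputs.

### 3.1 Each output minimizes a quotient of quadratic forms

Let $M\ge\max(2,d)$, and let $B,D$ be symmetric $d\times d$ matrices with spectra in $[1/M,M]$. Let $\mu_1\le\dots\le\mu_d$ be the eigenvalues of $B^{-1}D$. For $\Theta$ with independent columns, put
$$r_0(\Theta)=\log\det\Theta^\top D\Theta-\log\det\Theta^\top B\Theta .$$
For a linear model, (1) has this form with
$$B=R_a+\alpha I,\qquad D=B-P_{ab}R_G^{-1}P_{ab}^\top\succeq\alpha I. \tag{2}$$

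**Lemma 2.** (Adding an output) *Let $\Theta$ have $k-1<d$ independent columns. On their orthogonal complement there are symmetric operators $B_k,D_k$, with spectra in $[1/M,M]$, such that*
$$r_0([\Theta,w])-r_0(\Theta)=\log\frac{w^\top D_kw}{w^\top B_kw}.$$
*The minimum of this increment is at most $\log\mu_k$.*

*Proof.* The Schur complement formula gives the identity, with
$$w^\top B_kw=\min_\xi\,(w+\Theta\xi)^\top B(w+\Theta\xi)$$
and likewise for $D_k$. Taking $\xi=0$ gives the upper spectral bound, and $|w+\Theta\xi|\ge|w|$ gives the lower one.

The span of the first $k$ eigenvectors of $B^{-1}D$ contains some $y\ne0$ with $\Theta^\top By=0$. Let $w$ be its orthogonal projection onto the complement. Then $w^\top B_kw=y^\top By>0$, while $w^\top D_kw\le y^\top Dy\le\mu_ky^\top By$. ∎

### 3.2 Slow trajectories are sensitive to their starting point

We now study one output. Throughout, $C$ denotes absolute constants, and $O(\cdot)$ hides a factor of at most $M^C$. We write $\partial$ for a Jacobian. Put
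$$q(w)=\frac{w^\top Dw}{w^\top Bw},\qquad L_0=\log q,\qquad \Omega=\Big\{w\in\mathbb R^d:\frac1{2M}\le|w|\le2M\Big\}.$$
Let $\mathcal N\subset\mathbb C^d$ be the neighborhood of $\Omega$ of radius $1/(16M^3)$. On $\mathcal N$, both $w^\top Bw$ and $w^\top Dw$ have real part at least $1/(8M^3)$. Hence $L_0$ is holomorphic and $O(1)$ there.

To include nonlinear models, we consider the iteration
$$w_{t+1}=\Phi(w_t)=w_t-\eta\nabla L(w_t),\qquad L=L_0+E,\qquad \eta=T^{-2},\quad n=T^3. \tag{3}$$
Here $E$ is holomorphic on $\mathcal N$, real at real points, and satisfies $|E|\le\eta$. By Cauchy's estimates, on the neighborhood of half the radius the first three derivatives of $L$ are $O(1)$, and those of $E$ are $O(\eta)$.

The descent field of $L_0$ is
$$X(w)=-\nabla L_0(w)=\kappa Sw,\qquad S=q(w)B-D,\qquad \kappa=\frac2{w^\top Dw}.$$
On $\Omega$ we have $\kappa\ge1/(2M^3)$.

Unless $B$ and $D$ commute, the component of $w_t$ along the best eigenvector can shrink or change sign, so the power method argument is unavailable. We follow instead a vector $z$ backward in time, and monitor
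$$\nu=\frac{z^\top Sz}{|z|^2},\qquad c=z^\top X(w).$$
Tracking a quotient like $\nu$ is the logarithmic convexity method (Agmon and Nirenberg, 1967). The point of the next lemma is that the nonlinear terms complete a square.

**Lemma 3.** (Backward monotonicity) *Along the system $w'=-X(w)$, $z'=\partial X(w)^\top z$, at any point with $w\in\Omega$ and $z\neq0$,*
$$c'=0,\qquad(\log|z|)'=\kappa\nu+O(|c|/|z|),\qquad\nu'\ge-O(|c|/|z|).$$

*Proof.* First, $c'=z^\top(\partial X)X-z^\top(\partial X)X=0$. For the other claims, scale $z$ so that $|z|=1$ at the point considered. Put $\beta=w^\top Bz/w^\top Bw$. Since $\nabla q=-2Sw/w^\top Bw$,
$$z'=\kappa(Sz-2\beta Sw)+(z^\top Sw)\nabla\kappa,\qquad S'=\frac{2\kappa|Sw|^2}{w^\top Bw}\,B .$$
Also $z^\top Sw=c/\kappa=O(|c|)$. Hence $(\log|z|)'=z^\top z'=\kappa\nu+O(|c|)$, and
$$(z^\top Sz)'=2\kappa\Big(|Sz|^2-2\beta\langle Sz,Sw\rangle+\frac{z^\top Bz}{w^\top Bw}|Sw|^2\Big)+O(|c|).$$
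The Cauchy–Schwarz inequality for $B$ gives $z^\top Bz/w^\top Bw\ge\beta^2$. The bracket is therefore at least
$$|Sz-\beta Sw|^2\ge(z^\top Sz-\beta z^\top Sw)^2\ge\nu^2-O(|c|).$$
It follows that $\nu'=(z^\top Sz)'-2\nu(\log|z|)'\ge-O(|c|)$. ∎

**Lemma 4.** (Slow trajectories are sensitive) *Let $T\ge M^C$ with $C$ large enough, and let $1/M\le|w_0|\le M$. Then the iterates $w_0,\dots,w_n$ of (3) lie in $\Omega$. If $L_0(w_n)>\min L_0+1/M$, then for some $1\le m\le n$,*
$$\|\partial\Phi^m(w_0)\|\ge\exp\big(T/(32M^5)\big).$$

*Proof.* Since $w^\top\nabla L_0(w)=0$, a step from $\Omega$ changes $|w|^2$ by $O(\eta^2)$. The total change is $O(n\eta^2)=O(1/T)$, so by induction the iterates stay in $\Omega$.

Each step lowers $L$ by at least $\eta|\nabla L(w_t)|^2/2$, and $L=O(1)$. Thus some $m\in[n/2,n]$ has $|X(w_m)|=O(T^{-1/2})$. Moreover,
$$L_0(w_m)\ge L_0(w_n)-2\eta\ge\min L_0+\frac1{2M}.$$
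Let $v$ be a unit minimizer of $q$. Then
$$v^\top S(w_m)v=\Big(\frac{q(w_m)}{q(v)}-1\Big)v^\top Dv\ge\frac1{2M^2}.$$

Set $z_m=v$ and $z_t=(I-\eta\nabla^2L(w_t))z_{t+1}$, so that $z_0=\partial\Phi^m(w_0)^\top v$. Let $\nu_t,c_t$ be the values of $\nu,c$ at $(w_t,z_t)$, and let $e_t=|c_t|/|z_t|$.

The passage from $t+1$ to $t$ is an Euler step for the system in Lemma 3, with errors $O(\eta^2)$ in $w$ and $O(\eta^2|z_{t+1}|)$ in $z$. Taylor's formula and homogeneity in $z$ give
$$\begin{aligned}
|c_t-c_{t+1}|&=O(\eta^2|z_{t+1}|),\\
\nu_t&\ge\nu_{t+1}-O(\eta e_{t+1}+\eta^2),\\
\log(|z_t|/|z_{t+1}|)&\ge\eta\,\kappa(w_{t+1})\nu_{t+1}-O(\eta e_{t+1}+\eta^2).
\end{aligned} \tag{4}$$

Put $\gamma=1/(16M^5)$. We show by downward induction on $t<m$ that
$$\nu_t\ge\frac1{4M^2},\qquad |z_t|\ge e^{\gamma\eta}|z_{t+1}|.$$
Assume this for all indices strictly between $t$ and $m$. We have $c_m=O(T^{-1/2})$. Summing the first line of (4) as a geometric series yields
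$$e_j=O\big(T^{-1/2}e^{-\gamma\eta(m-j)}+\eta\big),\qquad t<j\le m .$$
Summing the second line then gives
$$\nu_t\ge\nu_m-O(T^{-1/2}+n\eta^2)\ge\frac1{4M^2}.$$
The right side of the third line is at least $\eta/(8M^5)-O(\eta T^{-1/2})\ge\gamma\eta$. This closes the induction, and $|z_0|\ge e^{\gamma\eta m}\ge e^{\gamma T/2}$. ∎

### 3.3 Few trajectories are sensitive

A large derivative on a set does not by itself make the set small, because the map could fold exponentially many times. The next lemma limits this folding. It applies to any analytic cost.

**Lemma 5.** (Subexponential sensitivity) *Let $A\ge100$, and let $\Omega$ be any Borel subset of $\{w\in\mathbb R^d:|w|\le A\}$. Suppose $L$ is holomorphic on the complex $1/A$-neighborhood of $\Omega$ and real at real points. Suppose $L$ and its first three derivatives have norm at most $A$ there.*

*Let $T\ge A^4$, $0<\eta\le1/T$, $1\le m\le T/\eta$, and $w_{t+1}=\Phi(w_t)=w_t-\eta\nabla L(w_t)$. For every $\Lambda\ge d$,*
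$$\operatorname{vol}\{w_0:\ w_0,\dots,w_m\in\Omega,\ \|\partial\Phi^m(w_0)\|\ge\Lambda\}\le\Lambda^{-1}\exp\big(CA^3d\,T^{3/4}\log(1/\eta)\big).$$

The proof is in Appendix A. The idea of bounding folding by polynomial approximation is due to Yomdin (1987). Burguet (2020) used that theory for asymptotic bounds on Lyapunov exponents at Lebesgue-typical points. We need a finite-time estimate with polynomial constants. We obtain it by treating long stretches of a trajectory as boundary value problems, in the manner of Shilnikov (1967).

### 3.4 Convergence in polynomial time

**Theorem 6.** (One output) *There is an absolute constant $C$ such that the following holds for the iteration (3) and every integer $T\ge M^C$. The set of starts with $1/M\le|w_0|\le M$ and*
$$L_0(w_n)>\min L_0+1/M$$
*has volume at most $e^{-\sqrt T}$. For a standard Gaussian start, with probability at least $1-3/M$, we have $w_n\in\Omega$ and $L_0(w_n)\le\min L_0+1/M$.*

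*Proof.* Lemma 5 applies with $A=O(1)$. By Lemma 4 and a union over $m$, the volume is at most
$$T^3\exp\Big(-\frac{T}{32M^5}+O(T^{3/4}\log T)\Big)\le e^{-\sqrt T}.$$
The Gaussian density is at most $1$. Finally, $\mathbb P(|w_0|<1/M)\le1/M$ and $\mathbb P(|w_0|>M)\le d/M^2\le1/M$. ∎

**Theorem 7.** (Gradient descent reaches the leading Wiener solutions) *There is an absolute constant $C$ with the following property. Let the features be $(U,\zeta)$-universal, let $0<\delta<1$, and let*
$$T\ge\Big(\frac{2dU}{\zeta\delta}\Big)^C$$
*be an integer. Run sequential FMCA with a $T$-linear model. With probability at least $1-\delta$, its $KT^3$ gradient steps give $\mathbf f,\mathbf g$ with the following properties.*

*(i) (Leading eigenvalues)*
$$\sum_{i\le K}|\lambda_i-s_i^2|\le15K\zeta .$$

*(ii) (Wiener equations) Both $\|(I-\Pi_f)\mathcal T\Pi_g\|_{\rm HS}^2$ and $\|(I-\Pi_g)\mathcal T^*\Pi_f\|_{\rm HS}^2$ are at most $15K\zeta$.*

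*(iii) (Leading eigenfunctions) If $\lambda_K>\lambda_{K+1}$, then*
$$\sum_{i\le K}\|\phi_i-\Pi_f\phi_i\|^2\le\frac{15K\zeta}{\lambda_K-\lambda_{K+1}},$$
*and likewise for $\psi_i$ and $\Pi_g$.*

*(iv) (Global optimality) For a linear model, $r(\Theta)\le\min r+\zeta$, where the minimum is over all $d\times K$ matrices of rank $K$.*

Appendix B derives this from Lemmas 1 and 2 and Theorem 6.

## 4. Applications

### 4.1 Analytic neural networks

Let $F(x;\vartheta)$ be a scalar network such that $\vartheta\mapsto F(\cdot\,;\vartheta)\in L^2$ is holomorphic near $\vartheta_0$. Sigmoid and tanh networks of any depth on bounded inputs qualify. In the lazy scaling of Chizat et al. (2019), take
$$f_\theta=s\,[F(\cdot\,;\vartheta_0+\theta/s)-F(\cdot\,;\vartheta_0)],\qquad a=\nabla_\vartheta F(\cdot\,;\vartheta_0).$$
By Taylor's formula, this model is $T$-linear once $s\ge C_FT^5$, where $C_F$ depends on the network. Theorem 7 then applies with all layers trained.

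A direct comparison with the linearized trajectory would allow errors to grow exponentially in $T$. A polynomial scale suffices here because Lemmas 4 and 5 apply to the nonlinear cost itself.

### 4.2 Training both models together

The cost (1) contains the inverse of the reference ACF. A related cost needs no inverse larger than $K\times K$. Let each column of $\Theta\in\mathbb R^{(d+d')\times k}$ hold the weights of one linear output of $\mathbf f$ and one of $\mathbf g$. Define
$$\tilde r(\Theta)=\log\det\big(\mathbb E[(\mathbf f-\mathbf g)(\mathbf f-\mathbf g)^\top]+\alpha\Theta^\top\Theta\big)-\log\det\big(\mathbb E[\mathbf f\mathbf f^\top+\mathbf g\mathbf g^\top]+\alpha\Theta^\top\Theta\big).$$

**Corollary 8.** *Apply the three steps of Definition 3 to $\tilde r$, and return the trained $\mathbf f,\mathbf g$. Then Theorem 7(i)–(iii) holds with $d+d'$ in place of $d$.*

The proof is in Appendix B.

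### 4.3 Preconditioned eigensolvers

Let $B,D,Q$ be any positive definite matrices. Preconditioned steepest descent takes the form
$$y\leftarrow y-\frac{2\eta}{y^\top Dy}\,Q\big(Dy-q(y)By\big).$$
Under $y=Q^{1/2}w$, this is (3) with $E=0$ for the matrices $Q^{1/2}BQ^{1/2}$ and $Q^{1/2}DQ^{1/2}$. Rescaling either matrix does not change the iteration.

By Theorem 6, a start $y_0\sim N(0,Q)$ gives the smallest eigenvalue of $B^{-1}D$ to relative accuracy $\varepsilon$, with probability at least $1-\delta$. The number of steps is polynomial in $d$, $1/\varepsilon$, $1/\delta$ and the condition numbers of these two matrices. Unlike the warm-start results in Table 1, this puts no condition on the initial angle or Rayleigh quotient. It does use a much smaller step size.

## 5. Conclusion and Discussion

Stationarity of the FMCA cost does not select the leading eigenfunctions, but gradient descent from a random start does so in polynomial time. Long delays at saddles force high sensitivity to the start, and high sensitivity is rare.

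The result has three limits. The gradients use exact moments, which may be those of an empirical distribution but not of mini-batches. The models are linear or nearly linear in their parameters. The outputs are trained in turn: Lemma 5 applies to joint training as well, but we know no analogue of Lemma 3 for that case. We have not optimized the exponent $C$, and the proof gives a large value.

## Appendix A. Proof of subexponential sensitivity

We prove Lemma 5. Put $\tau=T^{1/4}$ and $h=1/(72A\tau)$. Each step has length at most $\eta A\le h$. We consider only trajectories that remain in $\Omega$ through step $m$.

**Step 1: There are few itineraries.** Descent gives
$$\sum_{t<m}|w_{t+1}-w_t|^2\le2\eta\,(L(w_0)-L(w_m))\le4A\eta .$$
Cut the trajectory at times $0=t_0<\dots<t_N=m$. Here $t_{k+1}$ is the first $t>t_k$ for which
$$|w_t-w_{t_k}|\ge h,\qquad\text{or}\quad(t-t_k)\eta\ge\tau,\qquad\text{or}\quad t=m.$$
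Each block has at most $2\tau/\eta$ steps and stays within $2h$ of its first point. By Cauchy–Schwarz, a block ended by the first rule contributes at least $h^2\eta/(2\tau)$ to the sum above. Therefore
$$N\le8A\tau/h^2+T/\tau+1\le CA^3T^{3/4}.$$

Fix an $h$-net of the ball of radius $A$ with at most $(3A/h)^d$ points. The *itinerary* of a trajectory lists the times $t_k$ and the net points nearest to $w_{t_k}$, with ties broken in a fixed order. Since $m\le\eta^{-2}$, the number of itineraries is at most
$$\exp\big(CA^3d\,T^{3/4}\log(1/\eta)\big). \tag{5}$$

Fix an itinerary that occurs, and one trajectory $\bar w_t$ that has it. For any other such trajectory, $y_t=w_t-\bar w_t$ satisfies $|y_t|\le6h$. At the cut times, $Y_k=y_{t_k}$ satisfies $|Y_k|\le2h$.

**Step 2: Each block gives one bounded analytic equation.** Consider block $k$, and renumber its times as $0,\dots,\ell$. Put $H=\nabla^2L(\bar w_0)$ and $J=I-\eta H$. Then
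$$y_{t+1}=Jy_t+\eta\mathcal R_t(y_t),\qquad \mathcal R_t(y)=Hy-\nabla L(\bar w_t+y)+\nabla L(\bar w_t). \tag{6}$$
On the complex ball $|y|\le16h$, the map $\mathcal R_t$ is holomorphic, vanishes at $0$, and is $18Ah$-Lipschitz.

Split vectors orthogonally as $y=y^-+y^+$, according to the eigenvalues of $J$ in $(0,1]$ and in $(1,\infty)$. Given $\xi\in\mathbb C^d$, equation (6) with boundary conditions $y_0^-=\xi^-$ and $y_\ell^+=\xi^+$ is equivalent to
$$y_t=J^t\xi^-+J^{t-\ell}\xi^++\eta\sum_{j<t}J^{t-1-j}\mathcal R_j(y_j)^--\eta\sum_{j=t}^{\ell-1}J^{t-1-j}\mathcal R_j(y_j)^+ .$$
Each power of $J$ has norm at most $1$ on the subspace where it acts. In the norm $\max_t|y_t|$, the right side thus has Lipschitz constant at most $18Ah\,\ell\eta\le1/2$.

For $|\xi|<8h$, it maps the ball of radius $16h$ into itself. The unique fixed point in that ball is holomorphic in $\xi$, being a uniform limit of holomorphic iterates. It is real for real $\xi$.

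Define $G_k(\xi)=y_0^++y_\ell^-$, so that $|G_k|\le32h$. By uniqueness, every trajectory with our itinerary satisfies
$$Y_k^++Y_{k+1}^--G_k(Y_k^-+Y_{k+1}^+)=0,\qquad0\le k<N. \tag{7}$$
Equation $k$ uses the splitting of block $k$, and the argument of $G_k$ has norm below $3h$.

**Step 3: Sensitive trajectories are nondegenerate solutions.** Return to the original time indices and fix coordinates $i,j$. Let $\mathcal S$ be the set of starts with our itinerary for which the $(j,i)$ entry of $\partial\Phi^m$ has modulus at least $\Lambda/d\ge1$. Let $\Psi(w_0)$ be $w_0$ with its $i$-th coordinate replaced by the $j$-th coordinate of $\Phi^m(w_0)$. Then $|\det\partial\Psi|\ge\Lambda/d$ on $\mathcal S$.

Prescribing the value of $\Psi$ adds $d$ affine equations to (7). We obtain a square system $\mathcal E(Y)=0$ in $Y=(Y_0,\dots,Y_N)$. Distinct preimages in $\mathcal S$ give distinct solutions. On both unknowns and equations, we use the maximum of the Euclidean norms of the blocks.

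At such a solution, suppose that $\partial\mathcal E(Y)\dot Y$ has norm at most $1$. Let $\epsilon_k$ be its block corresponding to equation $k$ of (7). Differentiate the fixed point of Step 2 in the direction $\dot Y_k^-+\dot Y_{k+1}^+$. This gives a solution of the linearized iteration that runs from $\dot Y_k-\epsilon_k^+$ to $\dot Y_{k+1}-\epsilon_k^-$.

Any product of consecutive Jacobians of $\Phi$ along the trajectory has norm at most $e^{AT}$. Hence
$$|\dot Y_k-\partial\Phi^{t_k}(w_0)\dot Y_0|\le2Ne^{AT}.$$
The affine equations bound by $1$ both the $j$-th coordinate of $\dot Y_N$ and the part of $\dot Y_0$ off coordinate $i$. Since the $(j,i)$ entry of $\partial\Phi^m$ has modulus at least $1$, we get $|\dot Y_0|\le(2N+3)e^{AT}$. Consequently $\partial\mathcal E(Y)$ is invertible, and
$$\|\partial\mathcal E(Y)^{-1}\|\le\Gamma:=(4N+3)e^{2AT}.$$

**Step 4: Counting the solutions.** By Cauchy's estimates, the second derivative of $G_k$ is at most $C/h$ on $|\xi|\le4h$. Choose $\varrho=h/(C\Gamma)$ with $C$ large enough. On the ball of radius $\varrho$ about each solution $Y$ from Step 3, we then have
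$$\|\partial\mathcal E-\partial\mathcal E(Y)\|\le\frac1{4\Gamma}.$$
Thus $Y$ is the only zero in that ball. The closed balls of radius $\varrho/3$ about these solutions are therefore disjoint.

Replace each $G_k$ by its Taylor polynomial of degree $p$ at $0$, and call the new system $\tilde{\mathcal E}$. On $|\xi|\le4h$, Cauchy's estimates bound the errors in value and first derivative by $C(3/4)^p$. Hence some $p\le C\log(\Gamma/h)\le CAT$ ensures, on all these balls,
$$|\tilde{\mathcal E}-\mathcal E|\le\frac{\varrho}{6\Gamma},\qquad\|\partial\tilde{\mathcal E}-\partial\mathcal E\|\le\frac1{4\Gamma}.$$
The map $Z\mapsto Z-\partial\mathcal E(Y)^{-1}\tilde{\mathcal E}(Z)$ is then a $1/2$-contraction of the closed ball of radius $\varrho/3$ about $Y$. Its fixed point is a zero of $\tilde{\mathcal E}$ with invertible Jacobian.

Bézout's inequality bounds the number of zeros with invertible Jacobian of a square polynomial system by the product of its degrees. So $\Psi$ is at most $p^{Nd}$-to-one on $\mathcal S$.

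**Step 5: The volume bound.** Since $\Psi(\mathcal S)\subset[-A,A]^d$, the area formula gives
$$\frac\Lambda d\operatorname{vol}\mathcal S\le\int_{\mathcal S}|\det\partial\Psi|\le p^{Nd}(2A)^d .$$
A $d\times d$ matrix of norm at least $\Lambda$ has an entry of modulus at least $\Lambda/d$. Summing over the $d^2$ pairs $(i,j)$ and the itineraries counted in (5) proves the lemma. ∎

## Appendix B. Proof of the main theorem

**Proof of Theorem 7.** Put $M=\lceil3dU^2/(\zeta\delta)\rceil$. The matrices in (2) have spectra in $[\alpha,U+1]\subset[1/M,M]$. By choosing $C$, we may assume that $T$ exceeds any required absolute power of $M$.

*Each stage has the form (3).* Suppose the earlier columns are orthogonal, with norms in $[1/(2M),2M]$. Identify $\mathcal H_k$ with a Euclidean space, and let $w$ range over its neighborhood $\mathcal N$. Extend the moments bilinearly to complex $w$.

By $T$-linearity, the two matrices in (1) differ by $O(T^{-3})$ from those of the linear model. For the linear model, their leading $(k-1)\times(k-1)$ blocks have eigenvalues at least $1/(4M^3)$. The two scalar Schur complements are therefore holomorphic in $w$, and lie within $O(T^{-3})$ of the forms $w^\top D_kw$ and $w^\top B_kw$ of Lemma 2.

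These forms have real parts at least $1/(8M^3)$ on $\mathcal N$. Up to an additive constant, the cost at stage $k$ is thus
$$\log\frac{w^\top D_kw}{w^\top B_kw}+E(w),\qquad|E|=O(T^{-3})\le\eta .$$
Apply Theorem 6 conditionally at each stage, and add the bounds of Lemma 2. With probability at least $1-3K/M\ge1-\delta$, all columns have the required norms and
$$r_0(\Theta)\le\sum_{k\le K}\log\mu_k+K/M. \tag{8}$$

Let $\hat\mu_1\le\dots\le\hat\mu_K$ be the eigenvalues of $(\Theta^\top B\Theta)^{-1}\Theta^\top D\Theta$. Interlacing gives $\mu_k\le\hat\mu_k\le1$, for this and every other $\Theta$ of rank $K$. So (8) proves (iv). It also gives $\sum_k(\hat\mu_k-\mu_k)\le K/M$.

*The learned correlations are large.* Put $\sigma_k=\sqrt{1-\mu_k}$ and $\Sigma=PR_G^{-1}P^\top$. Comparing once more with the linear model,
$$\operatorname{tr}(R_F^{-1}\Sigma)=\sum_{k\le K}(1-\hat\mu_k)+O(T^{-3})\ge\sum_{k\le K}\sigma_k^2-2K/M .$$
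The returned functions satisfy $\mathbb E[\mathbf f\mathbf g^\top]=\Sigma$, $\mathbb E[\mathbf g\mathbf g^\top]\preceq\Sigma$ and $\mathbb E[\mathbf f\mathbf f^\top]\preceq R_F$. Hence $R_F^{-1/2}\mathbf f$ and $(\Sigma^\dagger)^{1/2}\mathbf g$ have ACFs at most $I$, where $\dagger$ denotes the pseudoinverse. Their CCF is $R_F^{-1/2}\Sigma^{1/2}$, and it is obtained by composing $\Pi_f\mathcal T\Pi_g$ with two contractions. Therefore
$$\sum_{k\le K}s_k^2\ge\operatorname{tr}(R_F^{-1}\Sigma)\ge\sum_{k\le K}\sigma_k^2-2K/M. \tag{9}$$

*The features lose little.* The $\sigma_k$ are the singular values of $B^{-1/2}P_{ab}R_G^{-1/2}$. By Definition 1,
$$\|B^{1/2}W_*\|^2,\ \|R_G^{1/2}V_*\|^2\le(1+\zeta)^2+\alpha U^2\le1+4\zeta .$$
Also $W_*^\top P_{ab}V_*$ is within $2\zeta+\zeta^2\le3\zeta$ of $\operatorname{diag}(\sqrt{\lambda_k})$ in operator norm. Thus $\sqrt{\lambda_k}-3\zeta\le(1+4\zeta)\sigma_k$, and so
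$$\sigma_k\ge\sqrt{\lambda_k}-7\zeta,\qquad\sigma_k^2\ge\lambda_k-14\zeta. \tag{10}$$
Together, (9) and (10) give $\Delta\le14K\zeta+2K/M\le15K\zeta$. This is (i), and Lemma 1 gives (ii) and (iii). ∎

**Proof of Corollary 8.** Define $M$ with $d+d'$ in place of $d$, and keep $\sigma_k$ as above. The cost $\tilde r$ is $r_0$ for the matrices
$$\tilde B=\begin{pmatrix}R_a&0\\0&R_b\end{pmatrix}+\alpha I,\qquad \tilde D=\tilde B-\begin{pmatrix}0&P_{ab}\\P_{ab}^\top&0\end{pmatrix}.$$
Their spectra lie in $[\alpha,2U+1]\subset[1/M,M]$. The eigenvalues of $\tilde B^{-1}\tilde D$ lie in $(0,2)$, and the $K$ smallest are $1-\sigma_k$.

Write the learned eigenvalues as $1-\hat\sigma_k$, so that $\hat\sigma_k\le\sigma_k$ by interlacing. As in (8), with probability at least $1-\delta$ we obtain $\sum_k(\sigma_k-\hat\sigma_k)\le2K/M$.

If $\hat\sigma_k>0$, there is a $k$-dimensional space of coefficient vectors whose nonzero elements $\xi$ satisfy
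$$2\,\mathbb E[(\xi^\top\mathbf f)(\xi^\top\mathbf g)]\ge\hat\sigma_k\big(\|\xi^\top\mathbf f\|^2+\|\xi^\top\mathbf g\|^2+\alpha|\Theta\xi|^2\big)>0 .$$
In particular, $\xi\mapsto(\xi^\top\mathbf f,\xi^\top\mathbf g)$ is injective on this space. The min–max principle for the self-adjoint dilation of $\Pi_f\mathcal T\Pi_g$ gives $s_k\ge\hat\sigma_k$. This inequality is trivial when $\hat\sigma_k\le0$. By (10),
$$\Delta\le2\sum_{k\le K}(\sqrt{\lambda_k}-s_k)\le14K\zeta+4K/M\le15K\zeta ,$$
and Lemma 1 completes the proof. ∎
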